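# INTEGRAL FUNCTIONALS OF A HÖLDER REGRESSION FUNCTION: NECESSARY AND SUFFICIENT CONDITIONS FOR UNIFORM ASYMPTOTIC LINEARITY

Claude

*Autonomous unpublished manuscript*

We study estimation of $E\phi(m(\mathbf X))$ when the regression function $m$ lies in a Hölder ball of known smoothness $s$ on $[0,1]^d$, the conditional variance is bounded and the distribution of $\mathbf X$ is arbitrary. For each continuously differentiable $\phi$ we decide whether the asymptotically linear expansion of Doksum and Samarov can be attained uniformly on every such ball. For $s>d/4$ it can if and only if the third modulus of smoothness of $\phi$ is $o\{u^{1+d/(2s)}(\log 1/u)^{(s+d)/(2s)}\}$ on compact intervals. For $s\le d/4$ it can if and only if $\phi$ is affine. The same modulus determines, for each continuous $\phi$, which power-logarithmic rates with exponent below $\min(1/2,2s/d)$ are attainable. The upper bounds allow $\phi$ to depend measurably on $\mathbf X$, and the lower bounds hold for a known uniform design.

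*Key words and phrases.* Integral regression functionals, asymptotic linearity, modulus of smoothness, arbitrary design, Pearson's correlation ratio.

## 1. Introduction

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a distribution $F$, and let $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. Many summaries of a regression have the form

$$S(F)=E\phi(\mathbf X,m(\mathbf X)).\tag{1.1}$$

The choice $\phi=t^2$ leads to Pearson's correlation ratio. When $Y$ is the gain from an action, $\phi=\max(t,0)$ gives the value of the best rule for taking it.

Doksum and Samarov (1995, Theorem 2.1) proved that a kernel one-step estimator satisfies

$$\hat S_n=\frac1n\sum_{i=1}^nD_i+o_p(n^{-1/2}),\qquad D_i=\phi(\mathbf X_i,m_i)+\phi^{(1)}(\mathbf X_i,m_i)(Y_i-m_i),\tag{1.2}$$

where $m_i=m(\mathbf X_i)$ and $\phi^{(1)}=\partial\phi/\partial t$. They assume that $\phi$ has three bounded derivatives in $t$ and vanishes where the design density $f$ is small. They also require $f$ and $mf$ to have Hölder smoothness at least $d+1$, the conditional variance to be bounded and $EY^4$ to be finite.

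We ask exactly what (1.2) requires. Suppose that $\mathbf X\in[0,1]^d$, that $m$ has Hölder smoothness $s$ and that the conditional variance is bounded. The answer is governed by the behavior of $\phi$ at the scale

$$\delta_n=n^{-\alpha}(\log n)^{\alpha-1},\qquad \alpha=\frac{s}{2s+d}.\tag{1.3}$$

Let $\phi=\phi(t)$ be continuously differentiable and let $s>d/4$. Then (1.2) can be attained uniformly on every Hölder ball if and only if the third differences of $\phi$ with step at most $\delta_n$ are $o(n^{-1/2})$, uniformly on compact intervals. For $s\le d/4$ only affine $\phi$ qualify. These statements concern each individual $\phi$, not the least favorable member of a class.

The sufficient condition extends to $\phi$ depending on $\mathbf x$. In particular, with three bounded derivatives of $\phi$, a new estimator lowers the smoothness required of $m$ from $d+1$ to any $s>d/4$. It needs no design density, no trimming weight and no fourth moment.

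The threshold $d/4$ is familiar for smooth functionals of a density [Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996)]. For quadratic and bilinear regression functionals it was reached by Robins, Li, Tchetgen and van der Vaart (2008), and without smoothness of the design density by Mukherjee, Newey and Robins (2017); see also Newey and Robins (2018). Aronow and Lopatto (2026) treat a constant residual variance when the density is rough but bounded above and below. Chernozhukov and Shi (2026) give higher-order corrections for (1.1) with smooth $\phi$, whose accuracy depends on how well a working space reproduces the error of a pilot estimator.

The trade-off between the smoothness of a functional and the size of the parameter set has been studied in Gaussian models, for classes of functionals, by Ibragimov, Nemirovsky and Khasminskii (1986) and Koltchinskii and Zhilova (2021). Jiao and Han (2020) use moduli of smoothness to describe bias corrections in the binomial model. The use of polynomial approximation and moment matching for nonsmooth functionals goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and we rely on both ideas. Han, Jiao and Mukherjee (2020) show that $(n\log n)^{-s/(2s+1)}$ is the minimax rate for the $L_1$ norm in white noise over Besov balls with finite integrability index, and they leave the Hölder case open. The scale (1.3) is smaller than $(n\log n)^{-\alpha}$ by a power of $\log n$. We reach it by combining a chain of bandwidths.

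Section 2 constructs the estimator and bounds its remainder. Section 3 gives the necessary and sufficient conditions. Proofs are in Section 4.

## 2. Estimation under an arbitrary design

Let $\|m\|_{C^s}$ be the largest of the suprema of the partial derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. For $B\ge1$, let $\mathcal F(s,B)$ consist of all distributions on $[0,1]^d\times R$ with

$$\|m\|_{C^s}\le B,\qquad \mathrm{Var}(Y|\mathbf X)\le B^2 .$$

Write $\Delta_v^q$ for the $q$th forward difference in $t$ with step $v$, and put

$$\omega_q(\phi,u;b)=\sup\{|\Delta_v^q\phi(\mathbf x,t)|:\ \mathbf x\in[0,1]^d,\ 0<v\le u,\ [t,t+qv]\subset[-b,b]\}.$$

Set $r=3$ if $s\le d/2$ and $r=2$ if $s>d/2$. We construct the estimator in three steps, for $n$ large.

**Pseudo-responses.** Let $\mathbf p(\mathbf x)\in R^\nu$ list the monomials of degree less than $s$. In a dyadic cube, choose observations whose vectors $\mathbf p(\mathbf X_i)$ form a basis of maximal volume for the span of all such vectors in the cube. Break ties by a fixed rule. Call these observations the first *layer*, remove them and repeat. The *depth* of an observation in the cube is the number of its layer. Such bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Each layer has at most $\nu$ members, so at most $\nu N$ observations in a cube have depth at most $N$.

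If a layer $I$ precedes that of $i$, Cramer's rule gives $\mathbf p(\mathbf X_i)=\sum_{i'\in I}c_{i'}\mathbf p(\mathbf X_{i'})$ with $|c_{i'}|\le1$. We call $Z=\sum_{i'\in I}c_{i'}Y_{i'}$ the *pseudo-response* for $i$ from that layer. If the cube has side $u$, Taylor's formula gives, conditionally on the design,

$$|EZ-m_i|\le C_0u^s,\qquad \mathrm{Var}(Z)\le\nu B^2,\tag{2.1}$$

with $C_0=C_0(s,d,B)$.

**Scales.** Let $c>0$ be a small constant depending on $s,d,B$, to be fixed in the proof. Let $L$ be the largest integer with $\lambda:=2^{Ls}\le c\log n$, and let $h$ be the largest power of 2 not exceeding $(\lambda/n)^{1/(2s+d)}$. For integers $j\ge0$ with $2^jh\le h^{1/4}$, and for $0\le l\le L$, put

$$h_{jl}=2^{j-l}h,\qquad J_j=h_{jL}^{-s}=\lambda(2^jh)^{-s},\qquad N_{jl}=\lceil J_j^2\lambda^{-1}4^{-ld}\rceil .$$

Note that $J_0\asymp1/\delta_n$.

When $r=3$ we use one finer scale. Put $\gamma=(4s-d)_+/(32s)$ and $N_*=\lceil2n^\gamma\rceil$. Let $g$ be the largest power of 2 not exceeding $(N_*/n)^{1/d}$, and let $g_j=\min(4^jg,h_{jL})$. Everything involving this scale is omitted when $r=2$.

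We have $J_j\ge n^{\alpha/4+o(1)}$ and $4^{Ld}=\lambda^{2d/s}$. Also $\gamma\le1/16$, and $\gamma>0$ only if $\alpha>1/6$. Hence, for large $n$,

$$\max(J_j,N_*)\le N_{jL}\le N_{j0}\le J_j^2 .\tag{2.2}$$

Call $i$ *$j$-admissible* if its depth exceeds $(2\nu+1)N_{jl}$ in its cube of side $h_{jl}$ for every $l$, and exceeds $N_*$ in its cube of side $g_j$. The *class* of $i$ is the smallest such $j$, if there is one.

Let $i$ have class $j$. Form a vector $\mathbf V$ of pseudo-responses from the $N_*$ layers immediately preceding that of $i$ at side $g_j$. Then, for $l=L,L-1,\dots,0$, consider the $(2\nu+1)N_{jl}$ layers immediately preceding that of $i$ at side $h_{jl}$. Form $\mathbf Z_l$ from the first $N_{jl}$ of them that are disjoint from all layers already used for $i$. This is possible because the layers already used contain at most $\nu(N_*+\sum_{l'>l}N_{jl'})\le2\nu N_{jl}$ observations. Given the design, $Y_i$ and all entries of $\mathbf V,\mathbf Z_0,\dots,\mathbf Z_L$ are independent.

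**The estimator.** Fix an even $C^\infty$ function $\chi$ that equals 1 near 0 and vanishes outside $(-1,1)$. For $f$ continuous on $[-2B,2B]$, let $\mathcal V_Jf$ be the polynomial obtained by multiplying the $k$th Chebyshev coefficient of $f$ on that interval by $\chi(k/J)$. For $i$ of class $j$, put $P_i=\mathcal V_{J_j}\phi(\mathbf X_i,\cdot)$.

Let $\exp_k(x)=\sum_{q\le k}x^q/q!$ and

$$k_l=\lceil(2+2^{s+4}AC_0)\lambda2^{-ls}\rceil,\qquad 1\le l\le L,$$

where $A$ is the absolute constant of Lemma 4.1. In formal variables, define

$$\Gamma(\xi)=\prod_{l=1}^L\exp_{k_l}\{\xi(z_l-z_{l-1})\}\cdot\Big[1+\xi(y-z_L)+\frac{r-2}{2}\,\xi^2\{(y-z_L)^2-(y-v)^2\}\Big].\tag{2.3}$$

Replacing each $\xi^k$ by $P_i^{(k)}(z_0)$ gives a polynomial $H_i$ of degree at most $J_j$ in $y,v,z_0,\dots,z_L$.

For a vector $\mathbf Z$, let $U_k(\mathbf Z)$ be the average of all products of $k$ entries with distinct indices, with $U_0=1$. In each monomial of $H_i$, replace $y$ by $Y_i$, $v^k$ by $U_k(\mathbf V)$ and $z_l^k$ by $U_k(\mathbf Z_l)$. Call the result $T_i$. It is well defined by (2.2). Put $T_i=0$ if $i$ has no class, and set

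$$\hat S_n=\frac1n\sum_{i=1}^nT_i.\tag{2.4}$$

**THEOREM 2.1.** *Let $s>0$ and $B\ge1$, and assume the following.*

*Condition 1. $F\in\mathcal F(s,B)$.*

*Condition 2. The function $\phi(\mathbf x,t)$ is measurable, and continuous in $t$. For some $M<\infty$ and $0<p\le r$, we have $|\phi|\le M$ for $|t|\le2B$, and $\omega_r(\phi,u;2B)\le Mu^p$ for $0<u\le1$.*

*If $p>1$, then $\phi^{(1)}$ exists for $|t|\le B$ and $D_i$ is as in (1.2). If $p\le1$, define $D_i$ with $\phi^{(1)}$ replaced by 0. Then, for $n\ge n_0$, almost surely,*

$$E^{1/2}\Big[\Big(\hat S_n-\frac1n\sum_iD_i\Big)^2\,\Big|\,\mathbf X_1,\dots,\mathbf X_n\Big]\le C\,\omega_r(\phi,\delta_n;2B)+CM\{n^{-2s/d}+n^{-\eta}(n^{-1/2}+\delta_n^p)\}.\tag{2.5}$$

*Here $\eta>0$ depends only on $s,d$, while $C$ and $n_0$ depend only on $s,d,B,p$.*

**REMARK 2.1.** The term $\xi(y-z_L)$ in (2.3) is the one-step correction. The next term completes a square, so that the quadratic bias is of second order in the error of $\mathbf V$. Related cancellations are used by Newey and Robins (2018) and Chernozhukov and Shi (2026). The product in (2.3) moves the center of the Taylor expansion through successively smaller bandwidths. Its degrees $k_l$ decrease geometrically, which keeps the total inflation of the variance below a small power of $n$. The estimator depends on $s$ and $B$ but not on $p$. We make no claim about its performance in moderate samples.

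When $s>d/4$ we have $1+d/(2s)=1/(2\alpha)<r$ and $\delta_n^{1/(2\alpha)}=o(n^{-1/2})$. This gives the following.

**COROLLARY 2.1.** *Let $s>d/4$. Suppose that $\phi$ is measurable and that $\phi(\mathbf x,\cdot)$ is bounded in $C^p[-2B,2B]$, uniformly in $\mathbf x$, for some $p\ge1+d/(2s)$. Then (2.4) satisfies (1.2) uniformly over $\mathcal F(s,B)$, with a remainder that is $o(n^{-1/2})$ in root mean square. The value $p=3$ is allowed for every $s>d/4$.*

Take $\phi=t^2$, and let $\bar Y$ and $s_Y^2$ be the sample mean and variance. The delta method gives an expansion for the unweighted correlation ratio $\varrho=\mathrm{Var}(m(\mathbf X))/\mathrm{Var}(Y)$.

**COROLLARY 2.2.** *If $F\in\mathcal F(s,B)$ with $s>d/4$, $EY^4<\infty$ and $\mathrm{Var}(Y)>0$, then*

$$\frac{\hat S_n-\bar Y^2}{s_Y^2}-\varrho=\frac1n\sum_i\frac{(1-\varrho)(Y_i-EY)^2-(Y_i-m_i)^2}{\mathrm{Var}(Y)}+o_p(n^{-1/2}).$$

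**REMARK 2.2.** Suppose that $\mathbf X$ ranges over $R^d$, that $\phi$ vanishes for $\mathbf x$ outside a bounded open convex set, and that $m$ is smooth only on that set. Rescale the set into the unit cube, discard the observations outside it and keep the divisor $n$ in (2.4). The proof is unchanged, since it uses only (2.1) and upper bounds on numbers of observations. This covers the setting of Doksum and Samarov, because an open convex set on which a density is bounded away from zero is bounded.

## 3. Necessary and sufficient conditions

In this section $\phi=\phi(t)$ is a function on $R$. We say that a continuously differentiable $\phi$ *admits the expansion at smoothness $s$* if, for every $B\ge1$, there are estimators $\hat S_n$ such that

$$\sup_{F\in\mathcal F(s,B)}P_F\Big(n^{1/2}\Big|\hat S_n-\frac1n\sum_iD_i\Big|>\epsilon\Big)\to0\qquad\text{for every }\epsilon>0 .$$

**THEOREM 3.1.** *Let $\phi$ be continuously differentiable.*

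*(i) For $s>d/4$, $\phi$ admits the expansion at smoothness $s$ if and only if, for every $b>0$,*

$$\omega_3(\phi,u;b)=o\big\{u^{1+d/(2s)}(\log1/u)^{(s+d)/(2s)}\big\}\qquad\text{as }u\to0.\tag{3.1}$$

*In that case the estimator (2.4) attains it.*

*(ii) For $0<s\le d/4$, $\phi$ admits the expansion at smoothness $s$ if and only if it is affine.*

Condition (3.1) is equivalent to $\omega_3(\phi,\delta_n;b)=o(n^{-1/2})$. The same quantity controls the minimax risk

$$\mathcal R_n(\phi,B)=\inf_{\hat S}\sup_{F\in\mathcal F(s,B)}E_F|\hat S-S(F)|.$$

**THEOREM 3.2.** *Let $\phi$ be continuous. Let $\rho_n=n^{-\tau}(\log n)^\beta$, where either $0<\tau<\min(1/2,2s/d)$ and $\beta\in R$, or $s>d/4$, $\tau=1/2$ and $\beta=0$. Then $\mathcal R_n(\phi,B)=O(\rho_n)$ for every $B\ge1$ if and only if $\omega_3(\phi,\delta_n;b)=O(\rho_n)$ for every $b>0$.*

Thus, for $s>d/4$, root-$n$ estimation is characterized by (3.1) with $O$ in place of $o$.

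The converse statements rest on a lower bound in terms of local polynomial approximation. Put $a_n=c_0(\log n/n)^\alpha$, where $c_0=c_0(s,d)$ is fixed in Section 4.3, and put $\kappa_n=\lceil10\log n\rceil$. Then $a_n/\kappa_n\asymp\delta_n$. Define

$$\mathcal E_n(b)=\max_{|t_0|\le b}\ \min_{\deg Q\le\kappa_n}\ \max_{|t-t_0|\le a_n}|\phi(t)-Q(t)|.$$

**PROPOSITION 3.1.** *For continuous $\phi$, $b\ge0$ and large $n$,*

$$\mathcal R_n(\phi,b+1)\ge\tfrac12\mathcal E_n(b)-n^{-3}\max_{|t|\le b+1}|\phi(t)| .$$

**EXAMPLE 3.1.** Let $\phi=\max(t,0)^p$ with $1<p\le3$. By homogeneity, $\omega_3(\phi,u;b)\asymp u^p$. So $\phi$ admits the expansion exactly when $s>d/4$ and $2s(p-1)\ge d$. The second boundary is included and the first is not.

**EXAMPLE 3.2.** The best approximation of $|t|$ on $[-1,1]$ by polynomials of degree $k$ has error of order $1/k$ [Bernstein (1914)]. Proposition 3.1 with $b=0$ and Theorem 2.1 therefore give $\mathcal R_n(|t|,B)\asymp\delta_n$ for all $s,d$ and $B\ge1$.

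**REMARK 3.1.** The lower bounds use only uniformly distributed covariates and two-valued responses. Knowing that the design is uniform would therefore not change either theorem. The sufficiency proofs for Theorems 3.1(i) and 3.2 also apply to measurable $\phi(\mathbf x,t)$ that is continuous in $t$ and bounded on bounded sets. We do not claim necessity for such $\phi$, or for expansions that are not uniform in $F$. For $s<d/4$ we do not determine which rates faster than $n^{-2s/d}$ are attainable.

## 4. Proofs

We use three standard facts about a continuous function $f$ on a fixed compact interval [DeVore and Lorentz (1993), Chapters 2 and 6]. Here $0<u\le1$, and $C$ depends only on the interval and the order $q$.

- (A) $\omega_q(f,xu)\le(1+x)^q\omega_q(f,u)$ for $x>0$.
- (B) There is $f_1\in W^q_\infty$ with $\|f-f_1\|_\infty+u^q\max_{k\le q}\|f_1^{(k)}\|_\infty\le C\{\omega_q(f,u)+u^q\|f\|_\infty\}$.
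- (C) Marchaud's inequality: $\omega_2(f,u)\le Cu^2\{\|f\|_\infty+\int_u^1\omega_3(f,v)v^{-3}\,dv\}$.

For random variables, $\|\cdot\|$ denotes the $L_2$ norm.

### 4.1. Preliminary lemmas

The first lemma is a form of Bernstein's inequality.

**LEMMA 4.1.** *There is an absolute constant $A\ge1$ with the following property. If a polynomial $Q$ of degree at most $J$ is bounded by 1 on $[t_0-a,t_0+a]$, then $|Q^{(k)}(t)|\le(AJ/a)^k$ for all $k$ and all $|t-t_0|\le3a/4$.*

PROOF. Take $t_0=0$, $a=1$ and $1\le k\le J$. The trigonometric polynomial $Q(\cos\zeta)$ is bounded by $e^{J|\mathrm{Im}\,\zeta|}$. Since $\arccos$ is Lipschitz on $|z|\le7/8$, we get $|Q(z)|\le e^{A_0J|z-t|}$ for $|z-t|\le1/8$, with $A_0$ absolute. Cauchy's estimate with radius $k/(8J)$ gives $|Q^{(k)}(t)|\le k!(8J/k)^ke^{A_0k/8}$. □

Put $\bar\omega(u)=\omega_r(\phi,u;2B)+u^r$.

**LEMMA 4.2.** *Assume Condition 2 with $M=1$. Let $f=\phi(\mathbf x,\cdot)$, $J\ge1$ and $P=\mathcal V_Jf$. On $[-B,B]$,*

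$$|P-f|\le C\bar\omega(1/J),\qquad |P^{(k)}|\le C(AJ)^k\bar\omega(1/J)\quad(k\ge r),\tag{4.1}$$

*with $C$ independent of $k$. Moreover, with $f'$ read as 0 when $p\le1$,*

$$|P'-f'|\le CJ^{1-p}\log(2J),\qquad |P''|\le\begin{cases}CJ^{2-p}\log(2J),&p\le2,\\ C,&p>2.\end{cases}\tag{4.2}$$

PROOF. In the variable $\theta=\arccos(t/2B)$, the operator $\mathcal V_J$ is convolution with $J\check\chi(J\theta)$. Here $\check\chi$ is a Schwartz function with integral 1 and vanishing higher moments. Thus $\mathcal V_J$ is bounded in the supremum norm.

Take $f_1$ from (B) with $q=r$ and $u=1/J$. Its first $r$ derivatives in $\theta$ are bounded by $CJ^r\bar\omega(1/J)$, and so are those of $\mathcal V_Jf_1$. Taylor's formula gives $|\mathcal V_Jf_1-f_1|\le C\bar\omega(1/J)$. This proves the first bound in (4.1), on all of $[-2B,2B]$.

The chain rule gives $|(\mathcal V_Jf_1)^{(r)}|\le CJ^r\bar\omega(1/J)$ for $|t|\le3B/2$. Applying Lemma 4.1 to $(\mathcal V_Jf_1)^{(r)}$ and to $\mathcal V_J(f-f_1)$ proves the second bound.

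Finally, $\bar\omega(u)\le2u^p$, so Lemma 4.1 gives $|(\mathcal V_{2J}f-\mathcal V_Jf)^{(k)}|\le CJ^{k-p}$ for $k=1,2$ and $|t|\le3B/2$. If $p>1$, summing over $J,2J,4J,\dots$ shows that $f'$ exists and bounds $P'-f'$. Summing over $J/2,J/4,\dots$, down to a value in $[1,2)$, gives the other bounds in (4.2). □

**LEMMA 4.3.** *Let $\mathbf u$ have $N$ independent entries, with means bounded by $\mu$ in absolute value and variances bounded by $\sigma^2$. For $k\le N$,*

$$|EU_k(\mathbf u)|\le\mu^k,\qquad\|U_k(\mathbf u)\|\le(\mu+\sigma\sqrt{k/N})^k .$$

PROOF. Expand in the centered entries. A product of $q$ of them has coefficient at most $\binom kq\binom Nq^{-1}\mu^{k-q}$ in absolute value. These products are orthogonal, so the part of degree $q$ has norm at most $\binom kq\mu^{k-q}\sigma^q\binom Nq^{-1/2}$. Use $\binom Nq\ge(N/k)^q$ and sum over $q$. □

**LEMMA 4.4.** *Let $Q_i$ be polynomials of degree at most $k$ in independent, centered, square integrable variables, each affine in every variable. Suppose that every monomial of $Q_i$ contains a variable with index in a set $I_i$, and that no index belongs to more than $N$ of these sets. Then $\|\sum_iQ_i\|^2\le kN\sum_i\|Q_i\|^2$.*

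PROOF. Distinct monomials are orthogonal, and each occurs in at most $kN$ of the $Q_i$. Apply the Cauchy–Schwarz inequality to its coefficients. □

### 4.2. The upper bound

Throughout this subsection we condition on the design and write $\varepsilon_i=Y_i-m_i$. Since $\hat S_n$ is linear in $\phi$, we take $M=1$.

Fix $i$ of class $j$. The identity $U_k(t\mathbf 1+\mathbf u)=\sum_q\binom kqt^{k-q}U_q(\mathbf u)$ shows that replacing powers by $U$-statistics commutes with translation. We may therefore put $z_l=m_i+u_l$, $v=m_i+w$ and $y=m_i+\varepsilon$ in $H_i$, and then substitute the vectors $\mathbf u_l=\mathbf Z_l-m_i\mathbf 1$ and $\mathbf w=\mathbf V-m_i\mathbf 1$.

By Taylor's formula, $H_i$ is the sum over $k$ of $P_i^{(k)}(m_i)$ times the part of degree $k$ of

$$e^{u_0}\Gamma(1)=G_0+\varepsilon G_1+(\varepsilon w-w^2/2)G_2 .$$

The last term is absent if $r=2$. With $\Psi_k(x)=e^{-x}\exp_k(x)$, we have, for $0\le a\le r-1$,

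$$G_a=e^{u_0}\exp_{r-1-a}(-u_L)\prod_{l=1}^L\exp_{k_l}(u_l-u_{l-1})=\Psi_{r-1-a}(-u_L)\prod_{l=1}^L\Psi_{k_l}(u_l-u_{l-1}).\tag{4.3}$$

Since

$$\Psi_k(x)=1-\frac1{k!}\int_0^xt^ke^{-t}\,dt\tag{4.4}$$

and $k_l\ge2$, the series $G_a-1$ has no terms of degree below $r-a$.

For $k\le J_j$, let $G_{aik}$ be the part of $G_a$ of degree $k$, with each $u_l^q$ replaced by $U_q(\mathbf u_l)$. Then

$$T_i=P_i(m_i)+P_i'(m_i)\varepsilon_i+R_{0i}+\varepsilon_iR_{1i}+W_i\{P_i''(m_i)+R_{2i}\},\tag{4.5}$$

where

$$R_{ai}=\sum_{r-a\le k\le J_j}P_i^{(k+a)}(m_i)G_{aik},\qquad W_i=\varepsilon_iU_1(\mathbf w)-\tfrac12U_2(\mathbf w).$$

The $R_{ai}$ are independent of $(\varepsilon_i,W_i)$. The next lemma contains the main estimate.

**LEMMA 4.5.** *There is $C_1=C_1(s,d,B)$, not depending on $c$, such that, for large $n$,*

$$\sum_{k\le J_j}(AJ_j)^k|EG_{aik}|\le C_1,\qquad\sum_{k\le J_j}(2AJ_j)^k\|G_{aik}\|\le e^{C_1\lambda}.$$

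PROOF. Constants in this proof do not depend on $c$. For a power series $G$, let $G^*$ be the series whose coefficients are the absolute values of those of $G$.

By (2.1), Lemma 4.3 and independence, the first sum is at most $G_a^*(x_0,\dots,x_L)$, where

$$x_l=AJ_jC_0h_{jl}^s=AC_0\lambda2^{-ls}.$$

The choice of $k_l$ gives $x_{l-1}+x_l\le k_l/8$. For $0\le x\le k/8$, (4.4) gives

$$\Psi_k^*(x)\le1+\frac{x^{k+1}e^x}{(k+1)!}\le1+(e^{9/8}/8)^k\le1+2^{-k}.$$

The second form in (4.3) now bounds the sum by $e^{2x_L}\prod_l(1+2^{-k_l})$. This is bounded because $x_L=AC_0$ and $k_l\ge2^{(L-l)s}$.

For the second sum, Lemma 4.3 and $J_j^2/N_{jl}\le\lambda4^{ld}$ give

$$(2AJ_j)^k\|U_k(\mathbf u_l)\|\le\{C_2(\lambda+2^{ld}\sqrt{k\lambda})\}^k.\tag{4.6}$$

Put $k_{L+1}=2$, so that $k_l\le C\lambda2^{-ls}$ for $1\le l\le L+1$. For $l\ge1$, the first form in (4.3) shows that $G_a$ has degree at most $k_l+k_{l+1}\le C\lambda$ in $u_l$. For the powers that occur, (4.6) is thus at most $y_l^k$, with $y_l=C\lambda2^{ld}$.

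For $l=0$, put $y_0(q)=eC_2(\lambda+\sqrt{q\lambda})$. The right side of (4.6) is the term $q=k$ of $\sum_{q\ge0}e^{-q}y_0(q)^k$, so it is at most that series. With $y_{L+1}=0$ and $y_0=y_0(q)$, the second sum of the lemma is therefore at most

$$\sum_{q\ge0}e^{-q}e^{y_0}\prod_{l=1}^{L+1}\exp_{k_l}(y_{l-1}+y_l).$$

For $\theta\ge1$ and $y\ge0$ we have $\exp_k(y)\le\theta^ke^{y/\theta}$. Use this with $\theta=2^{l(d+1)}$ in the $l$th factor. The logarithm of the product is then at most

$$y_0+C\lambda\sum_{l\ge1}(l2^{-ls}+2^{-l})\le y_0+C\lambda .$$

Since $2y_0(q)\le q/2+C\lambda$, summation over $q$ completes the proof. □

PROOF OF THEOREM 2.1. *Step 1: sizes of the classes.* The number of observations that are not $j$-admissible is at most

$$C\sum_lN_{jl}h_{jl}^{-d}+CN_*(4^jg)^{-d}\le Cn2^{-j(2s+d)}.$$

The second term occurs only if $2s\le d$. When $g_j=h_{jL}$, the condition at side $g_j$ follows from the others by (2.2). Hence the fraction $\pi_j$ of observations in class $j$ satisfies $\pi_j\le C2^{-j(2s+d)}$.

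The fraction with no class is at most $Ch^{3(2s+d)/4}\le Cn^{-2/3}$. Since $\|D_i\|\le C$, these observations contribute at most $Cn^{-2/3}$ to (2.5).

There are $O(\log n)$ classes. Also $rs<2s+d$ and $(r-2)s\le d/2$. Thus

$$\sum_j\pi_j2^{jrs}\le C,\qquad\sum_j\pi_j^{1/2}\le C,\qquad\sum_j\pi_j^{1/2}2^{j(r-1)s}\le C\log n.\tag{4.7}$$

Put $\Omega_j=\bar\omega(1/J_j)$. By (A), $\Omega_j\le C2^{jrs}\Omega_0$. By (4.2), $|P_i''(m_i)|\le M_2:=C(1+J_0^{2-p}\log n)$ in every class.

*Step 2: bias.* Let $i$ have class $j$. By (4.1) and Lemma 4.5, $|ER_{ai}|\le CJ_j^a\Omega_j$. By Lemma 4.3, $|EW_i|\le Cg_j^{2s}\le CJ_j^{-2}$. So (4.5) gives

$$|ET_i-\phi(\mathbf X_i,m_i)|\le C\Omega_j+CM_2g_j^{2s}.$$

By (4.7), the total bias from the classes is at most

$$C\Omega_0+CM_2\sum_j\pi_jg_j^{2s}.\tag{4.8}$$

*Step 3: nonlinear random terms.* By (4.1) and Lemma 4.5, the $k$th summand of $R_{ai}$ has norm at most $CJ_j^a\Omega_je^{C_1\lambda}2^{-k}$. It has degree at most $k$ in the errors and is affine in each of them. We apply Lemma 4.4 within each class, separately for each $k$, and then use $\sum_k(k+2)^{1/2}2^{-k}<\infty$.

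For $R_{0i}-ER_{0i}$ and $(EW_i)(R_{2i}-ER_{2i})$, let $I_i$ be the set of observations entering $\mathbf Z_0,\dots,\mathbf Z_L$. At side $h_{jl}$, a layer is used only by members of the next $(2\nu+1)N_{jl}$ layers. So we may take $N=C\sum_lN_{jl}\le CJ_j^2$. For $\varepsilon_iR_{1i}$, take $I_i=\{i\}$ and $N=1$. After summation over class $j$ and division by $n$, each of these three terms has norm at most

$$C(\pi_j/n)^{1/2}J_j\Omega_je^{C_1\lambda}.$$

If $r=3$, there remains $(W_i-EW_i)\{P_i''(m_i)+R_{2i}\}$. By (2.2), $g_j^{2s}\le1/N_*$, so Lemma 4.3 gives

$$\|\varepsilon_iU_1(\mathbf w)\|\le CN_*^{-1/2},\qquad\|U_2(\mathbf w)-EU_2(\mathbf w)\|\le CN_*^{-1}.$$

For the first part take $I_i=\{i\}$ and $N=1$. For the second, let $I_i$ be the set of observations entering $\mathbf V$, and take $N=\nu N_*$. The contribution of class $j$ is at most

$$C\{\pi_j/(nN_*)\}^{1/2}(M_2+J_j^2\Omega_je^{C_1\lambda}).$$

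*Step 4: the linear term.* By (4.2), (4.7) and $p\le r$, the terms $\{P_i'(m_i)-\phi^{(1)}(\mathbf X_i,m_i)\}\varepsilon_i$ contribute at most

$$Cn^{-1/2}\log n\sum_j\pi_j^{1/2}J_j^{1-p}\le Cn^{-1/2}J_0^{1-p}\log^2n .$$

*Step 5: conclusion.* Put $\zeta_n=\sum_j\pi_jg_j^{2s}+(nN_*)^{-1/2}$ if $r=3$, and $\zeta_n=0$ if $r=2$. Put $\vartheta_n=J_0n^{-1/2}+J_0^2\zeta_n$. Collecting Steps 1–4 and using (4.7), we find that the left side of (2.5) is at most

$$C\{\Omega_0(1+\vartheta_ne^{C_1\lambda}\log n)+\vartheta_nJ_0^{-p}\log^2n+\zeta_n+n^{-2/3}\}.\tag{4.9}$$

We have $J_0=n^{\alpha+o(1)}$ and $\alpha<1/2$. If $r=3$, then

$$\sum_j\pi_jg_j^{2s}\le C(N_*/n)^{2s/d}\sum_j2^{-j(d-2s)}.$$

The last sum is bounded for $s<d/2$ and is $O(\log n)$ for $s=d/2$. Both exponents $(1-\gamma)2s/d$ and $(1+\gamma)/2$ exceed $2\alpha$. Both exceed $1/2$ when $s>d/4$, while $\zeta_n\le Cn^{-2s/d}$ when $s\le d/4$. Finally, $r\alpha>1/2$ when $s>d/4$, and $3\alpha\ge2s/d$ otherwise.

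Hence there is $\eta=\eta(s,d)\in(0,1/6]$ such that, for large $n$,

$$\vartheta_n\le n^{-2\eta},\qquad\zeta_n+\delta_n^r\le C(n^{-2s/d}+n^{-1/2-\eta}).$$

Choose $c=\eta/C_1$, so that $e^{C_1\lambda}\le n^\eta$. Since $J_0\asymp1/\delta_n$, (A) gives $\Omega_0\le C\{\omega_r(\phi,\delta_n;2B)+\delta_n^r\}$. Now (4.9) implies (2.5). □

### 4.3. Lower bounds and the characterizations

Fix a $C^\infty$ function $0\le\psi\le1$ with compact support in $(0,1)^d$, equal to 1 on a set of measure at least $3/4$. Divide $[0,1]^d$ into $K$ equal cubes, and let $\psi_j$ be the copy of $\psi$ rescaled to the $j$th cube. For $\boldsymbol\theta\in[-a,a]^K$, put

$$m_{\boldsymbol\theta}=t_0+\sum_j\theta_j\psi_j .$$

Choose $c_0=c_0(s,d)\in(0,1]$ so that $a\le2^sc_0K^{-s/d}$ implies $\|m_{\boldsymbol\theta}-t_0\|_{C^s}\le1/2$. Under $F_{\boldsymbol\theta}$, let $\mathbf X$ be uniform and let $Y\in\{t_0-1,t_0+1\}$ have conditional mean $m_{\boldsymbol\theta}$. For such $a$ and $|t_0|\le b$, we have $F_{\boldsymbol\theta}\in\mathcal F(s,b+1)$.

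PROOF OF PROPOSITION 3.1. Take $a=a_n$ and $K=\lceil(n/\log n)^{1/(2s+d)}\rceil^d$. Then $a_n\le2^sc_0K^{-s/d}$ and

$$na_n^2/K\le\log n.\tag{4.10}$$

Let $t_0$ attain $\mathcal E=\mathcal E_n(b)$. By the Hahn–Banach and Riesz theorems, as in Lepski, Nemirovski and Spokoiny (1999), there are probability measures $\mu_\pm$ on $[-a_n,a_n]$ with equal moments up to order $\kappa_n$ and

$$\int\phi(t_0+\theta)\,d(\mu_+-\mu_-)(\theta)=2\mathcal E .$$

Draw the $\theta_j$ independently from $\mu_+$ or from $\mu_-$, and write $E_\pm$ for the resulting expectations.

For $0\le v\le1$, subtracting the best approximating polynomial shows that $|\int\phi(t_0+v\theta)\,d(\mu_+-\mu_-)|\le2\mathcal E$. Put $v=\psi(\mathbf x)$ and integrate over $\mathbf x$. This gives

$$E_+S(F_{\boldsymbol\theta})-E_-S(F_{\boldsymbol\theta})\ge\tfrac34\cdot2\mathcal E-\tfrac14\cdot2\mathcal E=\mathcal E.\tag{4.11}$$

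Given the design, both mixture distributions of the data are products over the cubes. Suppose that the $j$th cube contains $n_j$ observations. Their likelihood relative to independent fair signs is $\prod_i\{1+\theta_j\psi_j(\mathbf X_i)(Y_i-t_0)\}$. Products of distinct signs are orthonormal, and terms of degree at most $\kappa_n$ agree under the two mixtures. The total variation distance in this cube is therefore at most

$$\Big\{\sum_{k>\kappa_n}\binom{n_j}ka_n^{2k}\Big\}^{1/2}.$$

Now $E\binom{n_j}k\le(n/K)^k/k!$, and $(\log n)^k/k!\le e^{-k}$ for $k>\kappa_n$. By Jensen's inequality and (4.10), the two mixtures for the whole sample satisfy

$$\mathrm{TV}\le K\Big\{\sum_{k>\kappa_n}\frac{(\log n)^k}{k!}\Big\}^{1/2}\le Kn^{-5}\le n^{-3}\tag{4.12}$$

for large $n$.

Let $M=\max_{|t|\le b+1}|\phi(t)|$. Truncating an estimator to $[-M,M]$ does not increase its risk, and afterwards $|E_+\hat S-E_-\hat S|\le2Mn^{-3}$. By (4.11), $\mathcal E$ is at most twice the maximal risk plus $2Mn^{-3}$. □

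The next lemma localizes Bernstein's proof of the inverse theorem of approximation theory.

**LEMMA 4.6.** *Let $\phi$ be continuous, $q\in\{2,3\}$ and $\rho_n=n^{-\tau}(\log n)^\beta$ with $0<\tau<q\alpha$. If $\mathcal E_n(b)=O(\rho_n)$, then $\omega_q(\phi,\delta_n;b)=O(\rho_n)$. The same holds with $o$ in place of $O$.*

PROOF. Fix $|t_0|\le b$. For $i\ge2$, let $Q_i$ be the best approximation to $\phi$ of degree $\kappa_{2^i}$ on $I_i=[t_0-a_{2^i},t_0+a_{2^i}]$. These intervals decrease, and $|Q_{i+1}-Q_i|\le\mathcal E_{2^i}(b)+\mathcal E_{2^{i+1}}(b)$ on $I_{i+1}$. Apply Lemma 4.1 to $Q_2$ and to each difference, using $a_n/\kappa_n\asymp\delta_n\asymp\delta_{2n}$. For $|t-t_0|\le3a_{2^j}/4$ we obtain

$$|Q_j^{(q)}(t)|\le C\Big\{1+\sum_{i=2}^j\delta_{2^i}^{-q}\mathcal E_{2^i}(b)\Big\},$$

with $C$ independent of $t_0$ and $j$.

Since $a_n/\delta_n\to\infty$, this range contains $[t_0,t_0+q\delta_{2^j}]$ for large $j$. Thus, for $0<v\le\delta_{2^j}$,

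$$|\Delta_v^q\phi(t_0)|\le2^q\mathcal E_{2^j}(b)+C\delta_{2^j}^q\Big\{1+\sum_{i=2}^j\delta_{2^i}^{-q}\mathcal E_{2^i}(b)\Big\}.$$

The ratio of successive terms of $\delta_{2^i}^{-q}\rho_{2^i}$ tends to $2^{q\alpha-\tau}>1$. Both assertions follow for $n=2^j$, and then for all $n$ by monotonicity of the modulus. □

PROOF OF THEOREM 3.2. In all cases $\tau<r\alpha\le3\alpha$. Necessity follows from Proposition 3.1 and Lemma 4.6 with $q=3$.

For sufficiency, the hypothesis says that $\omega_3(\phi,u;2B)=O\{u^{\tau/\alpha}(\log1/u)^{\beta'}\}$, where $\beta'=\beta+\tau(1-\alpha)/\alpha$. If $r=2$, then $\tau/\alpha<2$, and (C) gives the same bound for $\omega_2$. Hence $\omega_r(\phi,\delta_n;2B)=O(\rho_n)$, and Condition 2 holds for every $0<p<\tau/\alpha$.

Because $\eta$ does not depend on $p$, we may choose $p$ with $p\alpha+\eta>\tau$. The second term of (2.5) is then $o(\rho_n)$. Finally, $n^{-1}\sum_iD_i$ has mean $S(F)$ and variance $O(1/n)$, uniformly in $F$. □

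PROOF OF THEOREM 3.1. *Sufficiency.* For (i), repeat the preceding argument with $\rho_n=n^{-1/2}$ and with $o$ in place of $O$. We can take $p>1$ because $1/(2\alpha)>1$. For (ii), an affine $\phi$ has $D_i=\phi(Y_i)$, which is observed.

*A reduction for necessity.* Suppose that $\phi$ admits the expansion. Consider the families $F_{\boldsymbol\theta}$ with $a\to0$ and $|t_0|\le b$, where $t_0$ may depend on $n$. Let $\ell$ be either the chord of $\phi$ over $[t_0-a,t_0+a]$ or its tangent at $t_0$. Put $\tilde\phi=\phi-\ell$, and let $\tilde S$ be the corresponding functional.

Both $\tilde\phi$ and $\tilde\phi'$ tend to 0 uniformly on that interval. Hence $D_i-\ell(Y_i)$ has mean $\tilde S(F_{\boldsymbol\theta})$ and variance $o(1)$. Uniformly in $\boldsymbol\theta$, therefore,

$$\hat S_n-\frac1n\sum_i\ell(Y_i)=\tilde S(F_{\boldsymbol\theta})+o_p(n^{-1/2}).\tag{4.13}$$

*Necessity in (i).* Use the priors of Proposition 3.1, and let $\ell$ be the chord. On the interval, $|\tilde\phi|\le\omega_2(\phi,a_n;b+1)$. To see this, take the second difference that is centered at a maximizer of $|\tilde\phi|$ and reaches the nearer endpoint.

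Under each prior, $\tilde S(F_{\boldsymbol\theta})$ is an average of $K$ independent terms. By (4.10), its standard deviation is at most

$$\sigma_n=\frac{\omega_2(\phi,a_n;b+1)}{a_n}\Big(\frac{\log n}n\Big)^{1/2}.$$

Its two prior means differ by at least $\mathcal E_n(b)$, by (4.11) and equality of the first moments.

Fix $\epsilon>0$. Under either mixture and for large $n$, the statistic (4.13) is within $2\sigma_n+\epsilon n^{-1/2}$ of the respective prior mean with probability at least $2/3$. By (4.12), these two events intersect. Consequently, for every $b$,

$$\mathcal E_n(b)\le4\sigma_n+o(n^{-1/2}).\tag{4.14}$$

We use (4.14) twice. Since $\phi$ is locally Lipschitz, it first gives $\mathcal E_n(b)=O\{(\log n/n)^{1/2}\}$. Fix $p$ with $1<p<\min\{2,1/(2\alpha)\}$. Then $\mathcal E_n(b)=O(\delta_n^p)$, and Lemma 4.6 with $q=2$ gives $\omega_2(\phi,u;b)=O(u^p)$ for every $b$.

It follows that $\sigma_n=o(n^{-1/2})$, so (4.14) now gives $\mathcal E_n(b)=o(n^{-1/2})$. Since $3\alpha>1/2$, Lemma 4.6 with $q=3$ yields (3.1).

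*Necessity in (ii).* We use random signs, as in Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Suppose that $\phi$ is not affine on $[-b,b]$. By (A), $\omega_2(\phi,u;b)\ge c_1u^2$ for $u\le1$ and some $c_1>0$. Take

$$K=\lceil n^{2/(4s+d)}\rceil^d,\qquad a=c_0n^{-2s/(4s+d)}.$$

Then $a\le2^sc_0K^{-s/d}$ and $n^2a^4/K\le1$. Since $s\le d/4$, we also have $K\ge n$ and $a^2\ge c_0^2n^{-1/2}$.

Choose $(t_0,u)\in[-b,b]\times[0,a]$ to maximize

$$\Delta=|\phi(t_0+u)-2\phi(t_0)+\phi(t_0-u)|,$$

so that $\Delta\ge c_1c_0^2n^{-1/2}$. Let the $\theta_j$ be independent and uniform on $\{-u,u\}$, and let $\ell$ be the tangent at $t_0$.

Then $\tilde S(F_{\mathbf 0})=0$. By maximality of $\Delta$, the prior mean of $\tilde S(F_{\boldsymbol\theta})$ is at least $\frac12(\frac34-\frac14)\Delta=\Delta/4$ in absolute value. Its standard deviation is $o(K^{-1/2})=o(n^{-1/2})$. So the event that the statistic (4.13) exceeds $\Delta/8$ in absolute value has probability tending to 0 under $F_{\mathbf 0}$ and to 1 under the mixture.

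On the other hand, let $\boldsymbol\theta'$ be an independent copy of $\boldsymbol\theta$. The likelihood ratio of the mixture has second moment, under $F_{\mathbf 0}$,

$$E\Big(1+K^{-1}\int\psi^2\,d\mathbf x\,\sum_j\theta_j\theta_j'\Big)^n\le\{\cosh(na^2/K)\}^K\le\exp\Big(\frac{n^2a^4}{2K}\Big)\le e^{1/2}.$$

By the Cauchy–Schwarz inequality, events whose probability tends to 0 under $F_{\mathbf 0}$ have probability tending to 0 under the mixture. This is a contradiction. □

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

AWERBUCH, B. and KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

BERNSTEIN, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* **37** 1–57.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

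BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

CHERNOZHUKOV, V. and SHI, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

DOKSUM, K. and SAMAROV, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* **23** 1443–1473.

HAN, Y., JIAO, J. and MUKHERJEE, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** 1243–1294.

IBRAGIMOV, I., NEMIROVSKY, A. and KHASMINSKII, R. (1986). Some problems of nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31** 391–406.

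JIAO, J. and HAN, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* **66** 4392–4418.

KOLTCHINSKII, V. and ZHILOVA, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57** 351–386.

LAURENT, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** 659–681.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

MUKHERJEE, R., NEWEY, W. K. and ROBINS, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

NEWEY, W. K. and ROBINS, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

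ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.
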